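# Generalization in Kernel Regression with Dependent Samples: Exact Learning Curves up to a Sharp Correlation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The replica formula of Canatar, Bordelon and Pehlevan predicts the generalization error of kernel regression from the kernel spectrum and the target. The formula, and its proofs for nonlinear kernels, require independent training samples. Here we remove that requirement for data on the hypercube and on the sphere. The scalar effective ridge becomes a matrix, and each eigenfunction acquires its own effective sample size. On the hypercube we prove a non-asymptotic error bound for arbitrary spectra. On the sphere we prove the formula at every polynomial learning stage, for correlation times $o(D)$ in dimension $D$ and for stationary inputs with arbitrarily long memory. The condition $o(D)$ cannot be relaxed. For well-conditioned correlations the result covers every square-integrable target and ridgeless regression with neural tangent kernels. We find that dependence can reverse spectral bias, and that anticorrelated samples can outperform independent ones.

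## Introduction

A learning curve records how much a machine gains from each new example. When examples come from a time series, a simulation or a Markov chain, part of each one repeats what came before. How much is repeated depends on the feature being learned, because different functions of the input decorrelate at different rates.

For independent samples, learning curves of kernel regression are well understood. Building on [2, 3], Canatar, Bordelon and Pehlevan [1] derived a closed formula by the replica method. It has been proved for linear models with independent or concentrated features [4, 5], and for dot product kernels when the sample size is polynomial in the dimension [6, 7]. Misiakiewicz and Saeed [8] obtained relative error bounds under abstract concentration assumptions on the eigenfunctions. All these results assume independent samples.

Exact results for dependent samples concern linear predictors. The closest work is that of Atanasov, Zavatone-Veth and Pehlevan [9], who solve ridge regression for Gaussian features that share one sample correlation matrix. Related designs are studied in [10–12], and universality for logistic regression under dependence in [13]. Nonlinear kernels are not covered. Their eigenfunctions are non-Gaussian and mutually dependent, and have different correlation matrices.

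In this paper we prove a formula for nonlinear kernels and dependent samples that contains the formula of [1] as a special case, and we identify the correlation time at which it breaks down. The proof needs neither stationarity nor mixing. It replaces eigenfunctions by independent copies, one at a time and in decreasing order of degree, and never removes a training sample.

## Results

### Generalization Error of Kernel Regression with Dependent Samples

Let $x^1,\dots,x^P$ be possibly dependent inputs with a common marginal law. Expand the kernel and the target in eigenfunctions that are orthonormal for this law:
$$K(x,x')=\sum_\rho\eta_\rho\phi_\rho(x)\phi_\rho(x'),\qquad \sum_\rho\eta_\rho\le1,\qquad \bar f=\sum_\rho a_\rho\phi_\rho .$$
The labels are $y^\mu=\bar f(x^\mu)+\epsilon^\mu$. The noise is centered, is independent of the inputs, and has covariance $\Sigma$. With Gram matrix $\mathbf K$ and $k(x)=(K(x,x^\mu))_\mu$, the estimator and its error are
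$$f^*(x)=k(x)^\top(B+\mathbf K)^{-1}y,\qquad E_g=\mathbb E\|f^*-\bar f\|_{L^2}^2. \tag{1}$$
The usual ridge is $B=\lambda I$. Unless stated otherwise, $B$ may be any deterministic matrix with $b^{-1}I\preceq B\preceq bI$ for a constant $b$.

Put $z_\rho=(\phi_\rho(x^\mu))_{\mu\le P}$ and $T_\rho=\mathbb E z_\rho z_\rho^\top$. For the constant eigenfunction we set $T_\rho=I$ by convention. Define a $P\times P$ *effective ridge* $\kappa$ by
$$\kappa=B+\sum_\rho u_\rho\eta_\rho T_\rho,\qquad u_\rho=\frac1{1+\eta_\rho q_\rho}>0,\qquad q_\rho=\operatorname{tr}(T_\rho\kappa^{-1}). \tag{2}$$
Our formula is
$$E_g^{\rm th}=\sum_\rho e_\rho,\qquad e_\rho=u_\rho^2\Big\{a_\rho^2+\eta_\rho^2\operatorname{tr}\Big[T_\rho\kappa^{-1}\Big(\Sigma+\sum_{\rho'}e_{\rho'}T_{\rho'}\Big)\kappa^{-1}\Big]\Big\}. \tag{3}$$
Both systems have unique solutions (Lemma 1). For independent samples with $B=\lambda I$ and $\Sigma=\sigma^2I$, the matrix $\kappa$ is scalar and $q_\rho=P/\kappa$. Summing (3) then gives Eq. (4) of [1].

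We first consider inputs whose $D$ coordinate trajectories $s_i=(x_i^\mu)_{\mu\le P}$ are independent of one another. Each trajectory may have its own law. The eigenfunctions are $\phi_S(x)=x^S=\prod_{i\in S}x_i$ for $S\subseteq\{1,\dots,D\}$, and the eigenvalues are arbitrary. We assume $\|\mathbb E s_is_i^\top\|\le\tau$ for a *correlation time* $\tau\in[1,P]$, together with one of the following.

* **Binary inputs.** Here $s_i\in\{\pm1\}^P$ has the same law as $-s_i$, and $\operatorname{Var}(z_S^\top Az_S)\le\tau P\|A\|^2$ for all $S$ and all symmetric $A$. The kernel is any translation invariant kernel on the hypercube.
* **Gaussian inputs.** Here $s_i$ is centered Gaussian with unit variances, and $\eta_S=0$ for $|S|>\ell$.

For example, stationary symmetric two-state Markov chains with one-step correlations in $[-r,r]$ qualify with $\tau=16/(1-r)$ (Supplementary Note 4). Define
$$\omega_S=\sum_{\substack{U\ne S,\ |U|\le|S|\\ U\cap S\neq\emptyset}}\eta_U,\qquad \varepsilon=\Big(\frac\tau P\Big)^{1/3}+\sum_S\eta_S\min(1,\tau\omega_S),\qquad n(M)=\#\{S:P\eta_S>M\}.$$

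**Theorem 1.** *If $a_S^2\le\chi\eta_S$ for all $S$ and $\Sigma\preceq\chi B$, then*
$$|E_g-E_g^{\rm th}|\le C\chi\inf_{M>0}\Big(M\sqrt\varepsilon+\frac{\tau\,n(M)}P\Big)^{1/2}\le 2C\chi\,\tau^{1/4}\varepsilon^{1/8}.$$
*The constant $C$ depends only on $b$ and, for Gaussian inputs, on $\ell$.*

No relation between $P$ and $D$ is required. For bounded $\tau$ and $\chi$, the formula is accurate whenever $P$ is large and two sets drawn according to the spectrum rarely intersect.

For a dot product kernel on the hypercube, $\omega_S\le|S|^2/D$. At $P\asymp D^L$ we also have $n(M)=O(D^{L-1})$ for a large constant $M$. If the spectral mass on degrees above $k$ tends to zero uniformly in $D$ as $k\to\infty$, the bound therefore vanishes for all $\tau=o(D)$.

### Learning Stages: Rotation Invariant Kernels and Wide Neural Networks

Let $T$ be any $P\times P$ correlation matrix. Let $g^\mu\in\mathbb R^D$ be centered and jointly Gaussian with $\mathbb E g_i^\mu g_j^\nu=\delta_{ij}T_{\mu\nu}$, and put $x^\mu=g^\mu/|g^\mu|$. Each input is uniform on the sphere. Write
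$$K(x,x')=\sum_k\bar\eta_kQ_k(x\cdot x'),$$
where $Q_k$ is the Gegenbauer polynomial with $Q_k(1)=1$. The $N_k\sim D^k/k!$ harmonics of degree $k$ have eigenvalue $\eta_k=\bar\eta_k/N_k$.

All parameters may depend on $D$. We assume that the spectrum is *tight*, meaning $\lim_{\ell\to\infty}\limsup_{D\to\infty}\sum_{k>\ell}\bar\eta_k=0$. This holds for every fixed kernel $\sum_kh_k(x\cdot x')^k$ with $h_k\ge0$, and then $\bar\eta_k\to h_k$.

Let $p_k$ be the squared norm of the degree $k$ part of $\bar f$, and let $T_k=T^{\circ k}$ be the entrywise power. For a fixed stage $L\ge1$, define
$$B_L=B+\sum_{k>L}\bar\eta_kT_k,\qquad \Sigma_L=\Sigma+\sum_{k>L}p_kT_k .$$
At this stage, (2) and (3) take the form
$$\begin{gathered}\kappa=B_L+\theta T_L,\qquad \theta=u\bar\eta_L,\qquad \frac1u=1+\eta_L\operatorname{tr}(T_L\kappa^{-1}),\qquad \gamma=\frac{\theta^2}{N_L}\operatorname{tr}\big[(T_L\kappa^{-1})^2\big],\\ E_g^{(L)}=\frac1{1-\gamma}\Big[u^2p_L+\frac{\theta^2}{N_L}\operatorname{tr}(T_L\kappa^{-1}\Sigma_L\kappa^{-1})\Big]+\sum_{k>L}p_k .\end{gathered}\tag{4}$$
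For $T=I$, scalar ridge and white noise, this is Eq. (9) of [1].

**Theorem 2.** *Let $D\to\infty$ with $P=O(D^L)$. Put $m=P/D^{L-1}$ and suppose*
$$\delta:=\frac1P\operatorname{tr}\big[T^2(T+mI)^{-1}\big]\to0. \tag{5}$$

*(a) If $p_k\le\chi\bar\eta_k$ for all $k$ and $\Sigma\preceq\chi B$ for a constant $\chi$, then $E_g-E_g^{(L)}\to0$.*

*(b) Let $B=\lambda I$ with $\lambda\ge0$ fixed. Suppose that for a constant $c\in(0,1)$,*
$$cI\preceq T\preceq c^{-1}I,\qquad \min_{k\le L}\bar\eta_k\ge c,\qquad \lambda+\sum_{k>L}\bar\eta_k\ge c .$$
*Then $E_g-E_g^{(L)}\to0$ uniformly over all targets and noise covariances with $\|\bar f\|_{L^2}^2+\|\Sigma\|\le1$. For $\lambda=0$, the expectation in (1) is restricted to an event of probability $1-o(1)$ that depends only on the inputs.*

Condition (5) holds in two broad situations.

1. *Long correlation times.* Since $\delta\le\|T\|/m$, it holds at $P\asymp D^L$ for every $T$ with $\|T\|=o(D)$.
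2. *Long memory.* Suppose $T$ is stationary with a fixed spectral density $s$, which may be unbounded. Splitting $s$ at height $A$ gives $\delta\le A/m+\int(s-A)_+\,d\vartheta/2\pi$. Thus (5) holds whenever $m\to\infty$, however slowly the correlations decay.

The neural tangent kernel [14] of a fully connected ReLU network with biases has all $h_k>0$. Part (b) therefore gives its ridgeless learning curve on dependent data.

### A Sharp Threshold at Correlation Times of Order $D$

**Theorem 3.** *Let $L\ge2$ and $\beta>0$. Take $K(x,x')=Q_L(x\cdot x')$, $B=\Sigma=I$, and a unit-norm harmonic target of degree $L$. There are sample sizes $P\asymp D^L$ and correlation matrices with $\frac12I\preceq T\preceq\beta D\,I$ such that*
$$\liminf_{D\to\infty}\big(E_g-E_g^{(L)}\big)>0 .$$

Thus $o(D)$ cannot be replaced by any positive multiple of $D$. Within a cluster of correlated inputs, the kernel acts like its linearization around the cluster center. That linearization has about $D$ features, and a cluster of size proportional to $D$ detects this.

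### Spectral Bias, Slow Mixing and Anticorrelation

The following consequences are derived in Supplementary Note 4. In each, $D\to\infty$ is taken first.

1. *Spectral bias can be reversed.* In (2), modes are ranked by $\eta_\rho q_\rho$ and no longer by $\eta_\rho$. A target on quickly varying coordinates can be learned almost perfectly while one on slowly varying coordinates is hardly learned. This can happen even if the eigenvalue of the second is larger by any prescribed factor.

2. *Slow mixing need not reduce the effective sample size.* Let $T_{\mu\nu}=r^{|\mu-\nu|}$, $\lambda=0$, $\Sigma=0$ and $P/N_L\to\alpha$. Fix $\bar\eta_k,p_k$ as in Theorem 2(b), with $\sum_kk(\bar\eta_k+p_k)<\infty$. As $r\to1$, (4) tends to the independent-sample formula *at the same $\alpha$*, with effective ridge $\sum_{k>L}k\bar\eta_k/L$ and effective noise $\sum_{k>L}kp_k/L$.

3. *Anticorrelation can improve the rate.* In the same setting, let the kernel have degree $L+1$ and let $p_k=\bar\eta_k$. For independent samples, the error above the plateau $p_{L+1}$ is asymptotic to $\bar\eta_{L+1}/\alpha$ for large $\alpha$. In the limit $r\to-1$ it is at most $(1+1/L)\,\bar\eta_{L+1}/(\alpha-1)^2$ for $\alpha>1$.

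## Discussion

The spectral description of generalization in [1] survives dependence between samples, provided each eigenfunction carries its own correlation matrix. Modes that have not yet been learned act as colored noise and as a colored ridge.

This distinguishes kernels from the model of [9]. There all features share one correlation matrix. If that matrix is invertible, it has no effect on noiseless interpolation. In (4), the degree being learned and the degrees that interfere with it have different correlation matrices, so the interpolant can partly separate them. Benefits of temporal correlation are also known for learning Boolean functions from random walks [15, 16], through other algorithms.

Systems of the form (2) are known for random matrices with *independent* columns of unequal covariance [17]. What is new here is the proof that they govern the dependent eigenfunctions of a nonlinear kernel, the resulting error formula, and the threshold.

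The results have limitations. They concern the average error, and the approximation is additive. For independent samples, [8] gives relative errors and better rates. Dependence across samples is very general, but the underlying coordinate trajectories must be independent. Finally, targets that are not dominated by the spectrum are covered only by Theorem 2(b).

## Methods

Constants $C$ may change from line to line. Enlarging $b$ or the bound on $\sum\eta_\rho$ by a fixed factor affects only the constants. We write $G=(B+\mathbf K)^{-1}$ and use four standard facts.

**(F1)** For $A,T\succeq0$, Schur's product theorem gives $\lambda_{\min}(T)\operatorname{diag}A\preceq A\circ T\preceq\|T\|\operatorname{diag}A$. In particular, $T_S=\circ_{i\in S}T_{\{i\}}$ has norm at most $\tau$.

**(F2)** Polynomials $X,Y$ of degree at most $\ell$ in Gaussian variables satisfy $\mathbb EX^2Y^2\le9^\ell\,\mathbb EX^2\,\mathbb EY^2$, by hypercontractivity. With the Gaussian Poincaré inequality, this gives
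$$\operatorname{Var}(z_S^\top Az_S)\le4\tau\sum_{i\in S}\mathbb E|z_{S\setminus i}\circ Az_S|^2\le C\tau P\|A\|^2 .$$
The last bound therefore holds for both kinds of input.

**(F3)** For Gaussian inputs and any functions $h_\mu$, we have $\operatorname{Var}\sum_\mu h_\mu(x^\mu)\le\tau\sum_\mu\mathbb Eh_\mu^2$. To see this, expand in Hermite polynomials. Distinct ones are uncorrelated across samples. The covariance matrix of each nonconstant one is an entrywise product of the $T_{\{i\}}$, so (F1) applies.

**(F4)** Let $f$ be concave and differentiable, and let $|g(\pm t)-g(0)\mp tg'(0)|\le At^2$. If $|f-g|\le\Delta$ at $0$ and $\pm t$, then comparing difference quotients gives $|f'(0)-g'(0)|\le2\Delta/t+At$.

### Variational Formulation

For finitely many modes and any $B\succ0$, put $\psi(u)=u-1-\log u$ and
$$\mathcal F(u)=\log\det\Big(B+\sum_\rho u_\rho\eta_\rho T_\rho\Big)+\sum_\rho\psi(u_\rho),\qquad F^{\rm th}=\min_{u>0}\mathcal F(u).$$

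**Lemma 1.** *The minimizer is the unique solution of (2), and (3) has a unique solution. The function $F^{\rm th}$ is concave in $\eta$, with $\partial F^{\rm th}/\partial\eta_\rho=u_\rho q_\rho$. Put $\theta_\rho=u_\rho\eta_\rho=\eta_\rho-\eta_\rho^2u_\rho q_\rho$. Then $V^{\rm th}=\sum_\rho\theta_\rho$ is concave in $(\eta,B)$, and its derivative in the direction $(a^2,\Sigma)$ is $E_g^{\rm th}$.*

*Proof.* Use the variables $\log u_\rho$. Let $A_\rho=u_\rho\eta_\rho\kappa^{-1/2}T_\rho\kappa^{-1/2}$, so that $\sum A_\rho\preceq I$. The Hessian of the log-determinant has entries $\delta_{\rho\rho'}\operatorname{tr}A_\rho-\operatorname{tr}A_\rho A_{\rho'}$. It is diagonally dominant, hence positive semidefinite. The $\psi$ terms are coercive and have positive second derivatives. So there is a unique critical point, and it is smooth in the parameters. The critical point equations are (2).

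The function $F^{\rm th}$ is a minimum of concave functions of $\eta$. Its derivative follows from the envelope theorem.

Starting from $\theta=\eta$, iterate the monotone map
$$\theta_\rho\mapsto\Big(\eta_\rho^{-1}+\operatorname{tr}\Big[T_\rho\Big(B+\sum_{\rho'}\theta_{\rho'}T_{\rho'}\Big)^{-1}\Big]\Big)^{-1}.$$
The iterates decrease to the solution. The function
$$1/\operatorname{tr}(T\kappa^{-1})=\min\{\operatorname{tr}X^\top\kappa X:\operatorname{tr}X^\top T^{1/2}=1\}$$
is concave and increasing in $\kappa$, and $st/(s+t)$ is concave and increasing in $(s,t)$. Every iterate, and hence the limit, is therefore concave in $(\eta,B)$.

Differentiating the fixed point equation shows that $e=\dot\theta$ solves (3). The nonnegative matrix $[\theta_\rho^2\operatorname{tr}(T_\rho\kappa^{-1}T_{\rho'}\kappa^{-1})]$ of this linear system has zero rows where $\eta_\rho=0$. On the other modes it maps $\theta$ to a vector with entries at most $\theta_\rho^2q_\rho<\theta_\rho$. Its spectral radius is thus below one, which gives uniqueness. ∎

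### The Free Energy

**Proposition 1.** *For the binary and Gaussian inputs of Theorem 1, the free energy $F=\mathbb E\log\det(B+\mathbf K)$ satisfies $|F-F^{\rm th}|\le CP\varepsilon$.*

The first step is a Lindeberg replacement [18]. The last adapts the interpolations of [5, 19].

*Proof.* We have $\mathbf K=\sum_S\eta_Sz_Sz_S^\top$. Order the sets by nondecreasing size.

*Step 1: independent copies.* Let the $z'_S$ be mutually independent and independent of the data. Each is distributed as $z_S$, except that $z'_\emptyset$ has independent uniform signs. Put
$$H_S=B+\sum_{U<S}\eta_Uz_Uz_U^\top+\sum_{U>S}\eta_Uz'_Uz_U'^\top .$$
By telescoping, replacing every $z_S$ by $z_S'$ changes $F$ by at most $\sum_S|d_S|$, where
$$d_S=\mathbb E\log(1+\eta_Sz_S^\top H_S^{-1}z_S)-\mathbb E\log(1+\eta_Sz_S'^\top H_S^{-1}z'_S).$$
We always have $|d_S|\le CP\eta_S$, and $|d_\emptyset|\le\log(1+CP)\le CP\varepsilon$.

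For $S\ne\emptyset$, let $\mathcal N=\{U<S:U\cap S\ne\emptyset\}$. Let $R$ be the inverse of $H_S$ after the terms in $\mathcal N$ are deleted. It is independent of $(s_i)_{i\in S}$ and of $z_S'$. So $d_S$ would vanish with $R$ in place of $H_S^{-1}$. Moreover,
$$0\preceq R-H_S^{-1}\preceq\sum_{U\in\mathcal N}\eta_URz_Uz_U^\top R .$$

By the ordering, each $U\in\mathcal N$ misses some $i\in S$. Integrating over this $s_i$ first gives
$$\mathbb E(z_S^\top Rz_U)^2\le\tau\,\mathbb E|z_{S\setminus i}\circ Rz_U|^2\le C\tau\,\mathbb E|Rz_U|^2\le C\tau P .$$
For Gaussian inputs, the middle step is (F2), applied conditionally on the coordinates outside $S$. The same final bound holds for $z'_S$ because $\|T_S\|\le\tau$. Hence $|d_S|\le CP\eta_S\min(1,\tau\omega_S)$, and this step costs $CP\varepsilon$.

*Step 2: truncation.* Put $M_0=(P/\tau)^{1/3}$ and replace each $\eta_S$ by $\min(\eta_S,M_0/P)$. Both free energies have $\eta_S$-derivative in $[0,1/\eta_S]$. Each therefore changes by at most $\sum_S\log_+(P\eta_S/M_0)\le CP/M_0$.

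Next replace $z'_S$ by $v_S=z_S'\mathbf 1\{|z_S'|^2\le2P\}$. By (F2),
$$\mathbb E|z'_S|^2\mathbf 1\{|z_S'|^2>2P\}\le2\,\mathbb E\big||z_S'|^2-P\big|\le C\sqrt{\tau P}.$$
So this replacement costs $C\sqrt{\tau P}$, and for deterministic symmetric $A$,
$$\mathbb E|v_S^\top Av_S-\operatorname{tr}T_SA|\le C\sqrt{\tau P}\,\|A\|. \tag{6}$$

*Step 3: interpolation.* For deterministic $u_S\in(0,1]$, put
$$R_S=\Big(B+\sum_{U<S}\eta_Uv_Uv_U^\top+\sum_{U>S}u_U\eta_UT_U\Big)^{-1},\qquad \bar q_S=\mathbb E\operatorname{tr}T_SR_S .$$
Deleting the term $U<S$ increases $R_S$ by a rank one matrix $\Delta_U\succeq0$ of norm at most $b$. By the Sherman–Morrison formula,
$$\Delta_U\preceq(1+2bM_0)\,\eta_UR_Sv_Uv_U^\top R_S .$$
Thus $\operatorname{tr}T_S\Delta_U\le C\tau$ and $\sum_U\operatorname{tr}T_S\Delta_U\le CM_0P$. The Efron–Stein inequality gives $\operatorname{Var}\operatorname{tr}T_SR_S\le CM_0\tau P$. Together with (6), this yields
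$$\mathbb E\log(1+\eta_Sv_S^\top R_Sv_S)=\log(1+\eta_S\bar q_S)+O\big(\eta_S\sqrt{M_0\tau P}\big).$$
Since $0\le x-\log(1+x)\le x^2/2$ for $x\ge0$, we also have
$$\mathbb E\log\det(I+u_S\eta_SR_ST_S)=u_S\eta_S\bar q_S+O(\eta_S^2\tau P).$$
The differences of the two left sides telescope over $S$. As $\sqrt{M_0\tau P}+M_0\tau\le2P\varepsilon$, we obtain, uniformly in $u$,
$$\mathbb E\log\det\Big(B+\sum_S\eta_Sv_Sv_S^\top\Big)=\log\det\Big(B+\sum_Su_S\eta_ST_S\Big)+\sum_S\big[\log(1+\eta_S\bar q_S)-u_S\eta_S\bar q_S\big]+O(P\varepsilon).$$

Each bracket is at most $\psi(u_S)$, with equality when $u_S=1/(1+\eta_S\bar q_S)$. Taking $u$ to minimize $\mathcal F$ gives the upper bound.

For the lower bound, note that $\bar q_S$ depends only on the $u_U$ with $U>S$. We can therefore achieve equality in every bracket by choosing $u_S$ recursively, from the last set to the first. The right side is then $\mathcal F(u)+O(P\varepsilon)\ge F^{\rm th}-CP\varepsilon$. ∎

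### From the Free Energy to the Generalization Error

In Theorem 1, the kernel and the joint law of the inputs are invariant under sign changes of coordinates. In Theorem 2 they are invariant under rotations. Applying a uniformly random symmetry to $\bar f$ leaves $E_g$ unchanged. We may therefore treat the target coefficients as random, with a diagonal second moment matrix $\operatorname{diag}(w)$. Here $w_S=a_S^2$ in Theorem 1. In Theorem 2, Schur orthogonality gives $w=p_k/N_k$ in degree $k$. By scaling the labels, assume $\chi=1$.

Given the inputs, let $\mathcal R(W;w,\Sigma)$ be the mean squared error of estimating the coefficients by $Wy$. It is linear in $(w,\Sigma)$. Kernel regression is the map $W_0$ that minimizes $\mathcal R(W;\eta,B)$, and it does so separately for each coefficient. The averaged minimum is
$$V(\eta,B)=\sum_\rho V_\rho,\qquad V_\rho=\eta_\rho-\eta_\rho^2\,\mathbb Ez_\rho^\top Gz_\rho\ge0 . \tag{7}$$

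**Lemma 2.** *For $|t|\le1/2$, we have $|V(\eta+tw,B+t\Sigma)-V(\eta,B)-tE_g|\le2t^2$.*

*Proof.* Write $\mathcal R_0=\mathcal R(\cdot\,;\eta,B)$ and $\mathcal R_1=\mathcal R(\cdot\,;w,\Sigma)$. Then $E_g=\mathbb E\mathcal R_1(W_0)$ and $\mathcal R_1(W_0)\le\mathcal R_0(W_0)\le1$.

For $W=W_0+X$, put $x^2=\operatorname{tr}X(B+\mathbf K)X^\top$. Then $\mathcal R_0(W)=\mathcal R_0(W_0)+x^2$. The triangle inequality gives $|\mathcal R_1(W)-\mathcal R_1(W_0)|\le2x+x^2$. Since $x^2-|t|(2x+x^2)\ge-2t^2$, the minimum of $\mathcal R_0+t\mathcal R_1$ is within $2t^2$ of its value at $W_0$. ∎

*Proof of Theorem 1.* Let $\mathcal L=\{S:P\eta_S\le M\}$. We show that
$$|V-V^{\rm th}|\le C\big(M\sqrt\varepsilon+\tau n(M)/P\big) \tag{8}$$
at each point $(\eta+tw,B+t\Sigma)$ with $|t|\le1/2$. Rename that point $(\eta,B)$, so that $P\eta_S\le2M$ on $\mathcal L$.

For $S\in\mathcal L$, replace $\eta_S$ by $\eta_S\big(1+sP\eta_S/(2M)\big)$ with $|s|\le1/2$. Then $0\preceq\partial_s\mathbf K\preceq2\mathbf K$, so $|\partial_s^2F|\le4P$. Proposition 1 and (F4) show that the derivatives of $F$ and $F^{\rm th}$ at $s=0$ differ by at most $CP\sqrt\varepsilon$. By (7) and Lemma 1, this says
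$$\Big|\sum_{S\in\mathcal L}(V_S-\theta_S)\Big|\le CM\sqrt\varepsilon .$$

For $S\notin\mathcal L$, compare with the estimate $z_S^\top y/P$ of the $S$-th coefficient. Since $\mathbb Ez_S^\top z_U=P\delta_{SU}$,
$$V_S\le P^{-2}\sum_U\eta_U\operatorname{Var}(z_S^\top z_U)+\|B\|/P\le C\tau/P .$$
Here we used $\|T_{S\triangle U}\|\le\tau$ for binary inputs, and (F2) and (F3) for Gaussian inputs. Also $\theta_S\le1/q_S\le\|\kappa\|/P\le C\tau/P$. This proves (8).

Both $V$ and $V^{\rm th}$ lie in $[0,2]$. Apply (F4) in the variable $t$, using Lemmas 1 and 2, and optimize over $t$. This gives the first inequality. The second follows from $n(M)\le P/M$. ∎

## Supplementary Note 1 – Rotation Invariant Kernels

We prove Theorem 2(a). Write $\mathbf Q_k=[Q_k(x^\mu\cdot x^\nu)]$.

**Removing the slowest correlations.** By Jensen's inequality, $\delta\ge1/(1+m)$. Hence $\tau:=m\sqrt\delta\to\infty$, while $\tau=o(m)$ and $m=O(\min(D,P))$. Split $T=T'+T''$ spectrally, with $T'$ containing the eigenvalues at most $\tau$. Then $\operatorname{tr}T''\le P\delta(1+m/\tau)=o(P)$. So $t_\mu=T'_{\mu\mu}\le1$ satisfies $\sum_\mu(1-t_\mu)=o(P)$.

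Take independent Gaussian arrays $g',g'',g'''$ with sample covariances $T'$, $T''$ and $\operatorname{diag}T''$. Set $g=g'+g''$ and $\tilde g=g'+g'''$. The correlation matrix $\tilde T$ of $\tilde g$ has norm at most $\tau+1$.

**The free energy.** We claim that
$$F=\min_{u>0}\big\{\log\det(B_L+u\bar\eta_LT_L)+N_L\psi(u)\big\}+o(P). \tag{9}$$
On matrices $\succeq B$, the log-determinant is $b$-Lipschitz in the trace norm $\|\cdot\|_1$. By tightness, it suffices to treat kernels of bounded degree $\ell$. The degrees below $L$ have total rank at most $n=O(D^{L-1})=o(P)$. Deleting them costs at most $n\log(1+CP/n)=o(P)$.

For $|S|=k$, the functions $Y_S(x)=(\mathbb E|g^\mu|^{2k})^{1/2}x^S$ are orthonormal harmonics of degree $k$. They make up a fraction $1-o(1)$ of a basis. The rest of the basis therefore contributes expected trace $o(P)$ to $\mathbf Q_k$. Moreover,
$$\mathbb E\big[Y_S(x^\mu)(\tilde g^\mu)^S\big]=c_kt_\mu^k,\qquad \mathbb E\big[(g^\mu)^S(\tilde g^\mu)^S\big]=t_\mu^k,\qquad c_k=\frac{\mathbb E|g^\mu|^k}{(\mathbb E|g^\mu|^{2k})^{1/2}}\to1 .$$
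Put $\tilde z_S=((\tilde g^\mu)^S)_\mu$. From $\|vv^\top-v'v'^\top\|_1\le|v-v'|(|v|+|v'|)$ we obtain
$$\mathbb E\Big\|\mathbf Q_k-\tbinom Dk^{-1}\sum_{|S|=k}\tilde z_S\tilde z_S^\top\Big\|_1=o(P),\qquad \|T_k-\tilde T^{\circ k}\|_1=o(P).$$

Proposition 1 applies to $\tilde g$, with $\varepsilon\le C(\tau/P)^{1/3}+C\tau\ell^2/D\to0$. By (2), its minimizer is constant on each degree and equals $1-O(1/D)$ on degrees above $L$. Since $\psi\ge0$, fixing those values at $1$ changes the minimum by $o(P)$. So does replacing $\tilde T^{\circ k}$ by $T_k$. Finally, $\binom DL/N_L\to1$, and the $\psi$ term is $O(P)$ at either minimizer. This proves (9).

**Degrees $k\ge L$.** By (7), degree $k$ contributes $V_k=\bar\eta_k-\eta_k\mathbb E\operatorname{tr}(\bar\eta_k\mathbf Q_kG)$ to $V$. The traces are nonnegative and sum to at most $P$. Hence
$$\sum_{k>L}V_k=\sum_{k>L}\bar\eta_k+O(P/N_{L+1}).$$
Next apply (F4) and (9) along $\bar\eta_L\mapsto(1+s)\bar\eta_L$, where again $|\partial_s^2F|\le4P$. This gives $\mathbb E\operatorname{tr}(\bar\eta_L\mathbf Q_LG)=N_L(1-u)+o(P)$. Thus $V_L=\theta+o(1)$.

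**Degrees $k<L$.** We show that $V_k\to0$ by exhibiting a good linear estimator. Let $f$ be a Gaussian field with covariance $K$, and let the labels be $f(x^\mu)$ plus noise of covariance $B$. By rotation invariance, all unit harmonics of degree $k$ have the same optimal error. It therefore suffices to estimate the numbers $c_k\langle f,Y_S\rangle$, $|S|=k$, with total error $o(1)$. The estimator may use $g'$, because $W_0$ is optimal for every realization of the inputs.

Let $J=\{\mu:t_\mu\ge1/2\}$ and $Z=\sum_{\mu\in J}t_\mu^k=P-o(P)$. Use the estimate
$$Z^{-1}\sum_{\mu\in J}(g'^\mu)^Sy^\mu .$$
It is unbiased given $f$, since $\mathbb E[(g'^\mu)^S\mid g^\mu]=t_\mu^k(g^\mu)^S$. Summed over $S$ and averaged over $f$, its variance has three parts.

* The label noise contributes $O(D^k/P)=o(1)$.
* The variance over $g'$, given $f$ and $g''$, is $O(\tau D^k/P)=o(1)$ by (F3). Here we use that the correlation matrix of $g'$ on $J$ has norm at most $2\tau$, and that $\mathbb E_ff(x)^2\le C$.
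* The last part is the variance over $g''$ of the conditional mean.

To bound the last part, fix $\mu$ and put $\tilde x^\mu=\tilde g^\mu/|\tilde g^\mu|$. The vector $g'''^\mu$ is an independent copy of $g''^\mu$. The functions $(g'^\mu)^S$ are orthogonal with norm at most one. Bessel's inequality therefore gives
$$\mathbb E_f\sum_S\operatorname{Var}_{g''}\mathbb E_{g'}\big[(g'^\mu)^Sf(x^\mu)\big]\le\tfrac12\mathbb E\big(f(x^\mu)-f(\tilde x^\mu)\big)^2=\sum_j\bar\eta_j\,\mathbb E\big[1-Q_j(x^\mu\cdot\tilde x^\mu)\big].$$
We have $1-Q_j(t)\le\min(2,j^2(1-t))$ and $\mathbb E|x^\mu-\tilde x^\mu|^2\le C(1-t_\mu+1/D)$. By tightness, the right side is $o(1)$ on average over $\mu$. By the Cauchy–Schwarz inequality, the last part is $o(1)$ as well.

**Conclusion.** We have shown that $V=\theta+\sum_{k>L}\bar\eta_k+o(1)$. The same holds at $(\bar\eta+tp,B+t\Sigma)$ for each fixed $|t|\le1/2$. Apply Lemma 1 to $N_L$ identical modes with ridge $B_L+t\Sigma_L$. It shows that $\theta+\sum_{k>L}\bar\eta_k$ is concave along this path, with derivative $E_g^{(L)}$ at $t=0$. Lemma 2 and (F4) give $\limsup|E_g-E_g^{(L)}|\le2t$. Let $t\to0$. ∎

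## Supplementary Note 2 – Arbitrary Targets and Interpolation

**Lemma 3.** *Under the assumptions of Theorem 2(b), for all fixed $\zeta,A>0$,*
$$\Pr\Big(\sup_{k>L}\|\mathbf Q_k-T_k\|>\zeta\Big)=O(D^{-A}).$$

*Proof.* Write $X\prec Y$ if $X\le(\log D)^CY$ outside an event of superpolynomially small probability.

*Fixed $k>L$.* Choose $k$ disjoint groups of $d=\lfloor D/k\rfloor$ coordinates. With $s_i=(g_i^\mu)_\mu$, let $\Gamma_j=d^{-1}\sum_is_is_i^\top$, summed over group $j$. If $H\succeq0$ is independent of that group, then $H\circ\Gamma_j$ is an average of conditionally independent matrices $\operatorname{diag}(s_i)H\operatorname{diag}(s_i)\succeq0$. Truncate at $\|s_i\|_\infty\le\log D$ and apply the matrix Bernstein inequality [20]. This gives
$$\|H\circ(\Gamma_j-T)\|\prec\sqrt{\|H\|\,\|H\circ T\|/D}+\|H\|/D. \tag{10}$$

Let $H_0=T_0=\mathbf 1\mathbf 1^\top$ and $H_j=H_{j-1}\circ\Gamma_j$. The diagonal entries of $H_j$ are $\prec1$, so $\|H_j\circ T_i\|\prec1$ for $i\ge1$ by (F1). Then (10) gives $\|H_j\|\prec1+\|H_{j-1}\|/D$. Since $\|H_0\|=P$ and $k-1\ge L$, we get $\|H_{k-1}\|\prec1$. Now apply (10) to each term of
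$$H_k-T_k=\sum_{j=1}^k(H_{j-1}\circ T_{k-j})\circ(\Gamma_j-T).$$
We obtain $\|H_k-T_k\|\prec D^{-1/2}$.

Let $\tilde{\mathbf Q}$ be the average of $[Y_S(x^\mu)Y_S(x^\nu)]$ over sets with one element in each group. It equals $H_k$ multiplied on both sides by a diagonal matrix whose distance from $I$ is $\prec D^{-1/2}$. Its norm is always bounded by a polynomial in $D$. Hence $\mathbb E\|\tilde{\mathbf Q}-T_k\|^n=O(D^{-n/4})$ for each $n$.

Averaging $\tilde{\mathbf Q}$ over a common rotation of all inputs gives $\mathbf Q_k$, and rotations preserve the law of the inputs. By Jensen's inequality, $\mathbf Q_k$ obeys the same moment bound. Markov's inequality settles any finite set of degrees.

*All $k\ge k_0$.* Laplace's formula states that $Q_k(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\xi)^k$, where $\xi$ is a coordinate of a uniform point on $\mathbb S^{D-2}$. The base has modulus at most one. So $|Q_k(t)|\le(|t|+C_{k_0}D^{-1/2})^{k_0}$ for all $k\ge k_0$.

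Also $\max_{\mu,\nu}|x^\mu\cdot x^\nu-T_{\mu\nu}|\prec D^{-1/2}$. On this event, for large $D$,
$$|Q_k(x^\mu\cdot x^\nu)|\le2|T_{\mu\nu}|^{k_0}+(2D^{-1/4})^{k_0}.$$
Off the diagonal $|T_{\mu\nu}|\le1-c$, and $\sum_\nu T_{\mu\nu}^2\le1/c$. The matrix $\mathbf Q_k-T_k$ has zero diagonal. For $k_0>4L$, its absolute row sums are thus at most $3(1-c)^{k_0-2}/c+o(1)$. Choose $k_0$ to make this less than $\zeta$. ∎

*Proof of Theorem 2(b).* Let $\zeta\to0$ slowly enough that $\Omega=\{\sup_{k>L}\|\mathbf Q_k-T_k\|\le\zeta\}$ has probability $1-O(P^{-2})$. This event is rotation invariant, so we may randomize the target as in Methods. Given the inputs, the labels then have second moment $Y=\Sigma+\sum_kp_k\mathbf Q_k$. If $\lambda>0$, then $\|f^*\|_{L^2}^2\le|y|^2/\lambda$ and $\operatorname{tr}Y\le P$, so $\Omega^c$ contributes $o(1)$.

Consider a reduced problem with kernel and target truncated at degree $L$, ridge $B_L$ and noise covariance $\Sigma_L$. By (F1), $c^2I\preceq B_L\preceq CI$ and $\Sigma_L\preceq CI$. So part (a) applies, and the reduced error is $E_g^{(L)}-\sum_{k>L}p_k+o(1)$. For every set of inputs, its conditional error is at most $C$. Its estimator $W^\circ$ satisfies $\operatorname{tr}W^\circ B_LW^{\circ\top}\le1$, so $\|W^\circ\|_F\le C$.

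On $\Omega$ we have $\lambda I+\mathbf K=B_L+\mathbf K_{\le L}+\mathcal E$ with $\|\mathcal E\|\le\zeta$. It follows that $\|G\|\le C$ and $Y\preceq CG^{-1}$. The part of $f^*$ above degree $L$ has mean square
$$\sum_{k>L}\eta_k\operatorname{tr}(\bar\eta_k\mathbf Q_kGYG)\le\operatorname{tr}(GY)/N_{L+1}=O(1/D).$$
The error in those degrees is therefore $\sum_{k>L}p_k+o(1)$.

The remaining coefficients of $f^*$ are $W^\circ y-W^\circ\mathcal EGy$. The second term has mean square $O(\zeta^2)$. The error of the first differs from the reduced error by
$$\sum_{k>L}p_k\operatorname{tr}W^\circ(\mathbf Q_k-T_k)W^{\circ\top}=O(\zeta).$$
This proves convergence along every sequence of admissible targets and noise covariances, and hence uniformly. ∎

## Supplementary Note 3 – Failure at Correlation Times of Order $D$

We prove Theorem 3. Let $T$ be block diagonal, with blocks $\frac12(I+\mathbf 1\mathbf 1^\top)$ of size $\lfloor\beta D\rfloor$. Let $P$ be a multiple of the block size with $P/N_L\to\alpha$.

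Put $\varphi(x)=x/(1+x)$. Since $w=\eta$ and $\Sigma=B$, we have $E_g=V$. Since $V^{\rm th}$ is homogeneous of degree one, we have $E_g^{(L)}=u$. By (7) and (4),
$$1-E_g=\mathbb E\operatorname{tr}\varphi(\mathbf K)/N_L,\qquad 1-u=\operatorname{tr}\varphi(uT_L)/N_L .$$
Let $v=1-2^{-L}$. Then $T_L\succeq vI$ and $u\ge1-\alpha-o(1)$. As $\varphi$ is increasing and 1-Lipschitz,
$$1-u\ge\alpha\big(\varphi(v)-\alpha\big)-o(1).$$

Within a block we linearize the kernel, as in [21]. For $\mu\ne\nu$, we have $x^\mu\cdot x^\nu=\frac12+O(D^{-1/2})$ in $L^4$. Also $Q_L(t)=t^L+O(1/D)$ uniformly on $[-1,1]$. A diagonal block of $\mathbf K$ therefore equals
$$L2^{1-L}[x^\mu\cdot x^\nu]+\big(1-(L+1)2^{-L}\big)I+(1-L)2^{-L}\mathbf 1\mathbf 1^\top,$$
up to an error of expected squared Frobenius norm $O(1)$.

Up to rank two and a diagonal rescaling that tends to $I$, the matrix $[x^\mu\cdot x^\nu]$ is half a Wishart matrix. The spectral law of the block thus converges to that of $v+L2^{-L}(X-1)$, where $X$ has the Marchenko–Pastur law with mean $1$ and variance $\beta$. By strict concavity, the mean of $\varphi$ under this law is $\varphi(v)-j$ for some $j=j(L,\beta)>0$.

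Since $\operatorname{tr}\varphi$ is concave and invariant under orthogonal conjugation, deleting the off-diagonal blocks can only increase it. Hence $1-E_g\le\alpha(\varphi(v)-j)+o(1)$. Choosing $\alpha=j/2$ gives $\liminf(E_g-u)\ge j^2/4$. ∎

## Supplementary Note 4 – Markov Inputs

**Binary chains.** A product of independent stationary symmetric two-state chains is again such a chain, and the one-step correlations multiply. Let $z$ be one of them, with correlation $r$ and covariance $T$, so that $\|T\|\le2/(1-|r|)$.

Put $\xi_1=z_1$ and $\xi_\mu=(z_\mu-rz_{\mu-1})/\sqrt{1-r^2}$. These are martingale differences with conditional variance one and $\xi_\mu^2\le4/(1-r^2)$. We have $z=H\xi$ with $HH^\top=T$, and all columns of $H$ after the first have norm at most one. With $A'=H^\top AH$, the martingale increments of $z^\top Az$ are
$$A'_{\mu\mu}(\xi_\mu^2-1)+2\xi_\mu\sum_{\nu<\mu}A'_{\mu\nu}\xi_\nu .$$
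Since $\|A'\|_F^2\le P\|T\|\|A\|^2$,
$$\operatorname{Var}(z^\top Az)\le\frac{8P\|A\|^2}{1-r^2}+4\|A'\|_F^2\le\frac{16P\|A\|^2}{1-|r|}.$$

**Reversal of spectral bias.** Resample half of the binary coordinates at every step, and let the other half be chains with correlation $r$. Spread kernel weights $w_{\rm fast}$ and $w_{\rm slow}$ evenly over the $n$ monomials of degree $L$ within each half. Take $B=\lambda I$ and $P/n\to\alpha$.

Since $\operatorname{tr}\kappa^{-1}\ge P/(\lambda+1)$, we have $u_{\rm fast}=O(1/\alpha)$. Also
$$n(1-u_{\rm slow})\le\operatorname{tr}[T_{\rm slow}(\lambda I+T_{\rm slow})^{-1}].$$
The right side is a vanishing fraction of $P$ as $r\to1$, because the spectral density of $T_{\rm slow}$ tends to zero almost everywhere. Thus $V^{\rm th}\to w_{\rm slow}$ as $r\to1$ and then $\alpha\to\infty$.

By concavity, the derivatives of $V^{\rm th}$ in $w_{\rm slow}$ and $w_{\rm fast}$ tend to $1$ and $0$. By Theorem 1, these are the limiting errors for noiseless unit-norm targets spread evenly over the two families.

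**Autoregressive inputs.** For $T_{\mu\nu}=r^{|\mu-\nu|}$, the matrix $T_k$ is Toeplitz with symbol
$$s_k(\vartheta)=\frac{1-r^{2k}}{1-2r^k\cos\vartheta+r^{2k}} .$$
By the circulant approximation [22], the normalized traces in (4) converge to the corresponding integrals of symbols. For $\lambda=0$ and $\Sigma=0$, these involve only the ratios $s_k/s_L$.

For $0<r<1$ and $k>L$, the ratio is monotone in $\cos\vartheta$ and lies in $[L/k,k/L]$. It tends to $k/L$ almost everywhere as $r\to1$. Dominated convergence gives the second consequence.

For the third, homogeneity gives $E_g^{(L)}=\theta+p_{L+1}$, where
$$1=\frac\theta{\bar\eta_L}+\alpha\int_{-\pi}^\pi\frac{\theta}{\theta+\bar\eta_{L+1}s_{L+1}/s_L}\,\frac{d\vartheta}{2\pi}.$$
At $r=0$ this gives $\theta\sim\bar\eta_{L+1}/\alpha$. Put $v=(1+1/L)\bar\eta_{L+1}$. As $r\to-1$, the term $\bar\eta_{L+1}s_{L+1}/s_L$ tends to $v\cot^2(\vartheta/2)$ for odd $L$ and to $v\tan^2(\vartheta/2)$ for even $L$. In both cases the integral tends to $\sqrt\theta/(\sqrt\theta+\sqrt v)$. The limiting solution therefore satisfies $\theta\le v/(\alpha-1)^2$ for $\alpha>1$.
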